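# Agnostic Low Rank Plus Sparse Personalization: An Efficient Algorithm and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In low rank plus sparse (LRS) personalization, each of $t$ users has a $d$-dimensional model that is a vector from a shared $r$-dimensional subspace plus a $k$-sparse correction. Pal et al. (2022) gave an algorithm for Gaussian data that follow this model exactly, assuming incoherence, diverse users, limited overlap between supports and a good initialization. They left the non-realizable and adversarial settings open.

We give a polynomial-time algorithm that assumes no structure on the users' parameters. With $\widetilde O(rk/\epsilon)$ samples per user and $\widetilde O(dr/\epsilon)$ samples in total, its average risk is within $\epsilon$ of that of the best LRS model. Variants tolerate corrupted users and satisfy user-level differential privacy.

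Exhaustive search needs only $\widetilde O(r+k)$ samples per user in the realizable model. We show that, if continuous LWE is exponentially hard, every polynomial-time learner misses this bound by a polynomial factor, even when it is given the subspace.

## 1 Introduction

A recommendation system serves many users and sees little data from each. A shared representation makes such data useful, but cannot express what is particular to one user. Pal et al. (2022) therefore model the parameters of user $i$ as
$$\theta_i^\star=u_i+b_i,\qquad u_i\in U,\quad \dim U\le r,\quad \|b_i\|_0\le k. \tag{1}$$

For linear regression with $m$ samples per user, they prove that alternating minimization converges locally when $m=\widetilde\Omega(k+r^3)$ and $mt=\widetilde\Omega(kdr^4)$. Their analysis recovers the two components separately. It therefore needs (1) to hold exactly, along with conditions that make the decomposition identifiable.

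Prediction does not require identifiability, and real users do not satisfy (1) exactly. We ask whether an efficient learner can compete with the best LRS model on arbitrary users, and how many samples this takes.

**Theorem (Informal).** *For well-conditioned sub-Gaussian covariates and arbitrary sub-Gaussian labels, a polynomial-time algorithm attains the average risk of the best model (1), plus*
$$\widetilde O\Big(\frac{rk}{m}+\frac{dr}{mt}\Big).$$
*If continuous LWE is exponentially hard, $rk$ cannot be replaced by $(r+k)\,d^{o(1)}$ in polynomial time. This holds even for realizable Gaussian data, where exhaustive search achieves $r+k$.*

The upper bound is Theorem 1. Its leading constant is one, and its cost $dr$ for the shared part is optimal. Theorem 2 extends it to private, adversarial and non-participating users. The lower bound is Theorem 3. It shows that some restriction on the parameters is necessary for efficient learning at the rate $r+k$, although none is necessary statistically.

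### 1.1 Other Related Work

**Comparison with representation learning.** Without the sparse part, Niu et al. (2024) and Ding et al. (2026) obtain the order $dr/(mt)$ for realizable data and a well-conditioned task matrix. Snedeker et al. (2025) treat privacy under a task diversity assumption. We need neither realizability nor diversity. Our noiseless guarantee for all but a few users parallels the partial matrix completion of Kelner, Li et al. (2023).

**Comparison with matrix decomposition.** Standard guarantees assume incoherence (Chandrasekaran et al., 2011) or an entrywise bound on the low rank part (Agarwal et al., 2012). Setting aside a few troublesome coordinates appears in Musco et al. (2021) for a known support, and in Kelner, Koehler et al. (2023, 2024) for sparse regression. Our Lemma 1 is a statement of this kind. Its proof combines volumetric spanners (Bhaskara et al., 2023) with peeling (Agarwal et al., 2008). Our outer loop follows fully corrective greedy selection (Shalev-Shwartz et al., 2011).

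**Comparison with other lower bounds.** Buhai et al. (2024) and Kelner, Koehler et al. (2024) give evidence of gaps for sparse regression with correlated covariates. Our hard instances have isotropic covariates. We borrow three devices:

- approximating a hard function by a polynomial on typical inputs (Daniely, 2016; Alman and Williams, 2017);
- the link between continuous LWE and cosines (Song et al., 2021);
- rejection sampling from signed kernels (Lou et al., 2024).

### 1.2 Preliminaries: Private Personalization

In the *billboard model*, a server publishes messages, and each user computes a predictor from those messages and the user's own data. The protocol is user-level $(\varepsilon,\delta)$-private if $\Pr[S]\le e^\varepsilon\Pr'[S]+\delta$ for every event $S$ about the published messages, whenever the two inputs differ in one user's data.

We use three facts about zero-concentrated privacy (zCDP) from Bun and Steinke (2016). Gaussian noise of variance $s^2$ makes a statistic of Euclidean sensitivity $a$ satisfy $a^2/(2s^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

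## 2 Linear LRS without Realizability

### 2.1 Problem Statement and Algorithm Grow-LRS

**Notations.** For $S\subseteq[d]$, $\mathbb R^S$ is the space of vectors supported on $S$. Its orthogonal projector is $P_S$, and $v_S=P_Sv$. For a subspace $V$, the projector is $P_V$, and $V_S=\{v_S:v\in V\}$. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The notation $\widetilde O$ hides logarithmic factors. We take $r,k\ge1$.

User $i$ holds $m$ independent samples from a distribution $\mathcal D_i$ on $\mathbb R^d\times\mathbb R$, independently of the other users. Let $\Sigma_i=\mathbb E\,xx^\top$, and let $\theta_i=\Sigma_i^{-1}\mathbb E\,xy$ be the best linear predictor. The excess squared loss of $\theta$ is
$$\mathcal E_i(\theta)=\|\theta-\theta_i\|_{\Sigma_i}^2 .$$

To treat average risk and high-precision recovery together, fix a scale $\eta\in(0,\infty]$ and define
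$$\psi(e)=\eta\log(1+e/\eta),\qquad \mathrm{OPT}=\inf_{\text{models (1)}}\frac1t\sum_i\psi\big(\mathcal E_i(\theta_i^\star)\big).$$
For $\eta=\infty$ we set $\psi(e)=e$ and read $\eta/(\eta+e)$ as $1$.

Given a failure probability $\delta_0$ and a large constant $C$, the parameters are
$$\Lambda=\log\frac{4dmt}{\delta_0\min\{\eta,1\}},\quad L=\lceil C\Lambda^2\rceil,\quad h=8rkL^2,\quad \tau=\frac1{16kL^2},\quad \nu=e^{-\Lambda}.$$

Each user splits the data into $2L+1$ batches of size $n=\lfloor m/(2L+1)\rfloor$. The server keeps a subspace $V$ and a coordinate set $H$. User $i$ keeps a coordinate set $J_i$ and fits models in
$$W_i=V+\mathbb R^{H\cup J_i}.$$
A request for more than $d$ directions or coordinates returns all of them.

**Algorithm 1 (Grow-LRS).** Start with $V=\{0\}$ and $H=J_i=\emptyset$. Repeat $L$ times:

1. User $i$ computes the least squares fit $\hat\theta_i\in W_i$ on a fresh batch.
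2. On another fresh batch, the user computes the average $\hat g_i$ of $x(y-\langle x,\hat\theta_i\rangle)$ and the mean squared residual $\hat R_i$.
3. The user sends $\mu_i=\sqrt{\hat\omega_i}\,\hat g_i$, where $\hat\omega_i=\eta/(\eta+\hat R_i)$. The user also adds to $J_i$ the set $\hat F_i$ of the $k$ coordinates where $|\hat g_i|$ is largest.
4. The server forms $M=\sum_i\mu_i\mu_i^\top$. Let $\hat U$ be the span of its top $2r$ eigenvectors, and let $\hat T$ index its $h$ largest diagonal entries.
5. The server publishes $(V,H)\leftarrow\mathrm{Flatten}(V+\hat U,\ H\cup\hat T)$.

Each user outputs the least squares fit $\hat\theta_i\in W_i$ on the last batch.

**Algorithm 2 (Flatten$(V^+,H^+)$).**

1. Let the columns of $B$ be an orthonormal basis of $V^+$, and denote its rows by $\beta_j^\top$. Set $H=H^+$.
2. While some $j\notin H$ satisfies $\beta_j^\top\big(\nu^2I+\sum_{l\notin H}\beta_l\beta_l^\top\big)^{-1}\beta_j>\tau/2$, add $j$ to $H$.
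3. Return $(V,H)$, where $V$ is spanned by the left singular vectors of $P_{H^c}B$ with singular value at least $\nu$.

**Technical Challenges.** Without incoherence, $u_i$ and $b_i$ can be arbitrarily large while their sum is bounded. Nuclear norm and $\ell_1$ bounds on the components then give no control. We show that such cancellation can be confined to $O(rk)$ coordinates, which are the same for all users.

The learned space $V$ can also take part in cancellations. Treating it as additional rank would multiply the dimension by a constant in every round. Flatten prevents this, so that $2r$ new directions per round suffice for geometric convergence. Only these dense directions cost $d$ samples each.

### 2.2 Theoretical Guarantees and Analysis

**Assumption 1.** For some $\kappa\ge1$ and $\sigma\ge0$, every user satisfies, for all $v$,
$$\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I,\quad \|\langle x,v\rangle\|_{\psi_2}\le\kappa\|v\|,\quad \|y-\langle x,\theta_i\rangle\|_{\psi_2}\le\kappa\sigma,\quad \|\theta_i\|_{\Sigma_i}\le1 .$$

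The residual may depend on $x$, and the vectors $\theta_i$ need not be related. In the upper bounds, $C$ and $c$ denote positive constants that depend only on $\kappa$.

**Theorem 1.** *Suppose Assumption 1 holds, $\eta\ge\sigma^2$ and $m\ge C\Lambda^{12}rk$. Put $\bar\eta=\min\{\eta,1+\sigma^2\}$. With probability at least $1-\delta_0$, Algorithm 1 satisfies*
$$\frac1t\sum_i\psi\big(\mathcal E_i(\hat\theta_i)\big)\le \mathrm{OPT}+C\Lambda^{12}(\sigma^2+\mathrm{OPT})\frac{rk}{m}+C\Lambda^5\,\bar\eta\,\frac{dr}{mt}. \tag{2}$$

The proof is in Appendix A. Taking $\eta=\infty$ gives the informal upper bound and requires no knowledge of $\sigma$.

**Remark 1 (Runtime and Memory).** The algorithm uses $\mathrm{poly}(d,m,t,\Lambda)$ arithmetic operations. The output consists of $\widetilde O(dr)$ shared numbers and $\widetilde O(rk)$ numbers per user.

**Remark 2 (Realizable Data).** Suppose the $\theta_i$ themselves satisfy (1).

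- If $\sigma>0$, take $\eta=\sigma^2$. Once the right side of (2) is at most $\sigma^2/100$, Markov's inequality shows that 99% of the users have error $\widetilde O\big(\sigma^2(\frac{rk}{m}+\frac{dr}{mt})\big)$.
- If $\sigma=0$, all but $C\Lambda^5dr/m$ users have error at most $\eta$. The dependence on $1/\eta$ is polylogarithmic.

For $m\le d/2$, the number of exceptional users is optimal up to logarithms. Form $r$ groups of $\lfloor d/(2m)\rfloor$ users, and give each group an independent random unit vector. Each group sees at most $d/2$ measurements, so its expected error is bounded below by a constant. The same example shows that the term $dr/(mt)$ is necessary when $\eta=\infty$.

## 3 Private and Adversarial LRS

The server uses the data only to choose $\hat U$ and $\hat T$, and an approximate choice suffices. This gives three extensions, proved in Appendix B.

**Theorem 2.** *Under the hypotheses of Theorem 1, each of the following is achieved by a polynomial-time variant of Algorithm 1. The error bounds hold with probability $1-O(\delta_0)$.*

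**(a) Privacy.** *The protocol is user-level $(\varepsilon,\delta)$-private on all inputs, and (2) holds with the extra term*
$$\widetilde O\Big(\bar\eta\,\Big(1+\frac dm\Big)\frac{(r\sqrt d+rk)\sqrt{\log(1/\delta)+\varepsilon}}{\varepsilon t}\Big).$$

**(b) Corrupted users.** *Up to $\alpha t\le t/2$ users send arbitrary vectors, which may depend on the distributions and on all messages so far. With the average and $\mathrm{OPT}$ taken over honest users, the left side of (2) is at most*
$$\mathrm{OPT}+\widetilde O\Big(\bar\eta\Big(\frac{rk}m+\frac{dr}{mt}+\alpha\Big)\Big).$$

**(c) Non-participating users.** *In each round the server hears from only $t_0$ users, sampled uniformly with replacement. The others only read the billboard. Then (2) holds for the average over all $t$ users, with the extra term $\widetilde O\big(\bar\eta(\frac{dr}{mt_0}+\frac{rk}{t_0})\big)$.*

When $m\le d$, $k\le\sqrt d$ and $\varepsilon\le1$, the privacy term drops below $\bar\eta$ at about $rd^{3/2}/(m\varepsilon)$ users. Pal et al. require about $(rd)^{3/2}/\varepsilon$ users, although their error then decays faster in $t$.

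## 4 A Computational Barrier

In this section the data are realizable and Gaussian:
$$x\sim\mathcal N(0,I_d),\qquad y=\langle x,\theta_i\rangle+\mathcal N(0,\sigma^2),\qquad (\theta_i)_i\text{ satisfies (1)},\quad\|\theta_i\|\le1. \tag{3}$$

**Proposition 1.** *In model (3), an exhaustive search that does not know $U$ has, with high probability,*
$$\frac1t\sum_i\|\hat\theta_i-\theta_i\|^2=\widetilde O\Big((1+\sigma^2)\Big(\frac{r+k}{m}+\frac{dr}{mt}\Big)\Big).$$

Continuous LWE (CLWE) samples in dimension $N$ are pairs $(a,z)$ with
$$a\sim\mathcal N(0,I_N),\qquad z=\gamma\langle a,w\rangle+e\bmod 2\pi,\qquad \gamma=6\sqrt N,\quad e\sim\mathcal N(0,N^{-2}).$$
The secret $w$ is a uniformly random unit vector, common to all samples. In null samples, $z$ is uniform and independent of $a$.

**Assumption 2 (Exponential hardness of CLWE).** For some $c_0>0$, every algorithm running in time $2^{c_0N}$ distinguishes CLWE samples from null samples with advantage $o(1)$.

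For these parameters, Bruna et al. (2021) give a quantum reduction from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take exponential time. As is usual for Gaussian problems, we count arithmetic and sampling operations on real numbers.

**Theorem 3.** *Under Assumption 2, for every $C_0\ge1$ there are $c\in(0,\frac12]$ and an infinite sequence of dimensions $d$, with*
$$r=\lceil\sqrt d\,\rceil,\qquad k=\lceil d^{1-c}\rceil,\qquad m=d,\qquad\sigma=O(\log^2d),$$
*such that the following holds. For any $t\le d^{C_0}$, every learner that runs in time $d^{C_0}$, even if it is given $U$, has*
$$\mathbb E\,\frac1t\sum_i\|\hat\theta_i-\theta_i\|^2\ge\frac12-o(1)$$
*on some instance of (3).*

For $t\ge d$, Proposition 1 gives error $\widetilde O(d^{-c})$ with the same parameters. Also, $m\ge\max\{(r+k)^{1+c},\,kr^c\}$ for large $d$. Thus efficient learners must in general pay $k$ times a power of $r$ per user, and Theorem 1 shows that the first power suffices. The learner's output is unrestricted. The proofs are in Appendix C.

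## 5 Conclusion and Future Work

LRS personalization is efficiently learnable without realizability, identifiability or initialization, at a near-optimal cost for the shared representation. Under Assumption 2, its per-user cost has a polynomial gap between statistics and computation. The main remaining question is the correct exponent of $r$ in that cost.

**Limitations.** The bounds $kr^c$ and $kr$ do not match, and $c$ depends on the learner's running-time exponent. The algorithm outputs a larger model than (1), and its logarithmic factors are large. When the assumptions of Pal et al. hold and $k\gg r^2$, their per-user requirement is smaller than ours. We do not claim that the extra terms in Theorem 2 are optimal.

## References

- A. Agarwal, S. Negahban, M. Wainwright (2012). Noisy matrix decomposition via convex relaxation. *Ann. Statist.*
- P. Agarwal, S. Har-Peled, H. Yu (2008). Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*
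- J. Alman, R. Williams (2017). Probabilistic rank and matrix rigidity. *STOC*.
- A. Bhaskara, S. Mahabadi, A. Vakilian (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- J. Bruna, O. Regev, M. J. Song, Y. Tang (2021). Continuous LWE. *STOC*.
- R.-D. Buhai, J. Ding, S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- M. Bun, T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*
- A. Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- I. Diakonikolas, D. Kane (2023). *Algorithmic High-Dimensional Robust Statistics*.
- S. Ding, F. Du, C. Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
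- J. Kelner, F. Koehler, R. Meka, D. Rohatgi (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
- J. Kelner, F. Koehler, R. Meka, D. Rohatgi (2024). Lasso with latents. arXiv:2402.15409.
- J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian (2023). Matrix completion in almost-verification time. *FOCS*.
- M. Lou, G. Bresler, A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv preprint.
- C. Musco, C. Musco, D. Woodruff (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*.
- X. Niu, L. Su, J. Xu, P. Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- S. Pal, P. Varshney, P. Jain, A. Thakurta, G. Madan, G. Aggarwal, P. Shenoy, G. Srivastava (2022). Sample-efficient personalization: modeling user parameters as low rank plus sparse components. arXiv:2210.03505.
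- S. Shalev-Shwartz, A. Gonen, O. Shamir (2011). Large-scale convex minimization with a low-rank constraint. *ICML*.
- C. Snedeker, X. Zhou, R. Bassily (2025). Private model personalization revisited. arXiv:2506.19220.
- M. J. Song, I. Zadik, J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R. Vershynin (2018). *High-Dimensional Probability*.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.

## Appendix A. Proof of Theorem 1

The standard facts (F1)–(F4) used below are stated in Appendix D.

### A.1 Deterministic Lemmas

**Lemma 1 (Confining cancellation).** *Let $Z\subseteq\mathbb R^d$ be a subspace of dimension at most $D$, and let $K\ge1$. There is a set $T$ with $|T|\le4DK$ such that $\|z_{T^c}\|\le\|z+s\|$ for all $z\in Z$ and all $K$-sparse $s$.*

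*Proof.* We first show that every $R\subseteq[d]$ has a subset $S$ with $|S|\le2D$ and
$$z_j^2\le\|z_S\|^2\qquad(z\in Z,\ j\in R\setminus S). \tag{4}$$
This is trivial if $|R|\le 2D$ or $Z_R=\{0\}$. Otherwise parametrize $Z_R$ by $z_j=\langle q_j,a\rangle$, where the vectors $q_j$, $j\in R$, span $\mathbb R^{D'}$ and $D'\le D$. Put $A_S=\sum_{l\in S}q_lq_l^\top$. Choose $S\subset R$ of size $2D$ that maximizes $\det A_S$. The maximum is positive.

For $j\in R\setminus S$ and $S'=S\cup\{j\}$,
$$(2D+1)\det A_S\ge\sum_{l\in S'}\det A_{S'\setminus l}=\det A_{S'}\sum_{l\in S'}\big(1-q_l^\top A_{S'}^{-1}q_l\big)\ge(D+1)\det A_{S'} .$$
Since $\det A_{S'}=(1+q_j^\top A_S^{-1}q_j)\det A_S$, we get $q_j^\top A_S^{-1}q_j\le1$. Cauchy–Schwarz now gives (4).

Apply this $2K$ times, each time to the coordinates not yet chosen. Let $T$ be the union of the resulting disjoint sets, and let $F=\mathrm{supp}(s)$. At least $K$ of the sets miss $F$. Assign a different one to each $j\in F\setminus T$. By (4), $\|z_{F\setminus T}\|^2\le\|z_{T\setminus F}\|^2$. Hence $\|z_{T^c}\|^2\le\|z_{F^c}\|^2\le\|z+s\|^2$. ∎

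**Lemma 2 (Flatten).** *Let $D=\dim V^+$. Algorithm 2 adds at most $(2D/\tau)\log(1+\nu^{-2})$ coordinates. Its output satisfies $V\subseteq\mathbb R^{H^c}$, $\dim V\le D$ and $\max_j(P_V)_{jj}\le\tau$. Every $v\in V^+$ is within distance $\nu\|v\|$ of $V+\mathbb R^H$.*

*Proof.* Let $A=\nu^2I+\sum_{l\notin H}\beta_l\beta_l^\top$. Each addition multiplies $\det A$ by at most $1-\tau/2$, and $\nu^{2D}\le\det A\le(1+\nu^2)^D$ throughout. This bounds the number of additions.

At termination put $B'=P_{H^c}B$. The singular value decomposition of $B'$ gives $P_V\preceq2B'A^{-1}B'^\top$, and the right side has diagonal entries at most $\tau$. Finally, if $v=Ba$, then $v-B'a\in\mathbb R^H$ and $\|(I-P_V)B'a\|\le\nu\|v\|$. ∎

After $\ell$ rounds we therefore have $\dim V\le2r\ell$ and $|J_i|\le k\ell$. At all times,
$$\dim W_i\le p:=CrkL^4\Lambda=O(rk\Lambda^9).$$
The hypothesis on $m$ makes $n/(\Lambda p)$ larger than any required constant.

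Let $\mathcal Q$ be the set of matrices $P_{U'}+P_T$ with $\dim U'=\min\{2r,d\}$ and $|T|=\min\{h,d\}$. The server's choice $\hat Q=P_{\hat U}+P_{\hat T}$ maximizes $\langle Q,M\rangle$ over $\mathcal Q$.

**Lemma 3 (Any LRS improvement is visible).** *Fix the state $(V,H)$ at the start of a round, and a subspace $U$ with $\dim U\le r$. There is $Q\in\mathcal Q$ with the following property. If $|J|\le k(L-1)$, $|F|\le k$, $g\perp V+\mathbb R^{H\cup J}$ and $a\in U+V+\mathbb R^{H\cup J\cup F}$, then*
$$\langle g,a\rangle\le3\|a\|\sqrt{g^\top(Q+P_F)g}.$$

*Proof.* Both $g$ and $V$ vanish on $H$. We may therefore replace $U$ by $U_{H^c}$ and $a$ by $a_{H^c}$. Then $a=z+s$ with $z\in Z:=U+V$ and $s\in\mathbb R^{J\cup F}$.

Apply Lemma 1 with $D=2rL$ and $K=kL$. It gives a set $T$, depending only on $Z$, with $|T|\le h$ and $\|z_{T^c}\|\le\|a\|$. Hence $\|s_{T^c}\|\le2\|a\|$. Since $a=a_T+s_{T^c}+z_{T^c}$ and $g_J=0$,
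$$\langle g,a\rangle\le\|a\|\big(\|g_T\|+2\|g_F\|\big)+\langle g,z_{T^c}\rangle .$$

The quadratic form $v\mapsto\|v_T\|^2$ on $V$ has trace at most $h\tau=r/2$. So at most $r$ of its eigenvalues exceed $1/2$. The other eigenvectors span a subspace $V_1$, of codimension at most $r$ in $V$, on which $\|v_T\|\le\|v_{T^c}\|$.

Let $U'$ be the orthogonal complement of $(V_1)_{T^c}$ in $Z_{T^c}$. Then $\dim U'\le2r$. Write $z_{T^c}=v_{T^c}+u'$ with $v\in V_1$ and $u'\in U'$. The summands are orthogonal, so each has norm at most $\|a\|$. Because $g\perp v$,
$$\langle g,v_{T^c}\rangle=-\langle g,v_T\rangle\le\|g_T\|\,\|a\|.$$

Altogether, $\langle g,a\rangle\le\|a\|(2\|g_T\|+2\|g_F\|+\|P_{U'}g\|)$. Apply Cauchy–Schwarz, and enlarge $U'$ and $T$ to the sizes required by $\mathcal Q$. ∎

### A.2 Sampling Error in One Round

Condition on everything before a given round. Let $\bar\theta_i$ minimize $\mathcal E_i$ over $W_i$, and set
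$$e_i=\mathcal E_i(\bar\theta_i),\quad g_i=\Sigma_i(\theta_i-\bar\theta_i),\quad s_i^2=\sigma^2+e_i,\quad \omega_i=\psi'(e_i)=\frac{\eta}{\eta+e_i},\quad\Phi=\sum_i\psi(e_i).$$
Then $g_i\perp W_i$, $e_i\le1$, $\|\bar\theta_i\|_{\Sigma_i}\le 1$ and $\|g_i\|^2\le\kappa e_i$. Using $\eta\ge\sigma^2$ and the concavity of $\psi$,
$$\omega_is_i^2\le\bar\eta,\qquad S:=\sum_i\omega_is_i^2\le t\sigma^2+\Phi. \tag{5}$$

**Lemma 4.** *Put $\Delta_i=\hat g_i-g_i$. With probability at least $1-\delta_0/(L+1)$:*

1. *For all $i$, $\ 0\le\mathcal E_i(\hat\theta_i)-e_i\le Cs_i^2p/n$ and $c\,\omega_i\le\hat\omega_i\le2\omega_i$.*
2. *For all $i$, $\ \|\mu_i\|_\infty^2\le C\bar\eta$ and $\|\mu_i\|^2\le A_0:=C\bar\eta(1+d\Lambda/n)$.*
3. *For all $Q\in\mathcal Q$ and all sets $F_i$ of size at most $k$,*
$$\sum_i\omega_i\,\Delta_i^\top(Q+P_{F_i})\Delta_i\le\Xi:=\frac{C}{n}\big(pS+\bar\eta\,rd\Lambda^2\big).$$

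*Proof.* The residual $y-\langle x,\bar\theta_i\rangle$ has sub-Gaussian norm at most $Cs_i$. The vector $P_{W_i}x(y-\langle x,\bar\theta_i\rangle)$ has mean $P_{W_i}g_i=0$. By (F1) and a net of the unit sphere of $W_i$, its batch average has norm at most $Cs_i\sqrt{p/n}$. By (F2), the empirical second moment matrix on $W_i$ is at least $I/(2\kappa)$. The normal equations and Pythagoras give
$$\mathcal E_i(\hat\theta_i)-e_i=\|\hat\theta_i-\bar\theta_i\|_{\Sigma_i}^2\le Cs_i^2p/n .$$

Condition on first batches for which this holds. The residual of $\hat\theta_i$ has sub-Gaussian norm at most $Cs_i$ and second moment in $[e_i,Cs_i^2]$. By (F1), $\hat R_i$ is within $s_i^2/2$ of this second moment. Since $s_i^2\le\eta+e_i$, the bounds on $\hat\omega_i$ follow.

Write $\Delta_i=\Sigma_i(\bar\theta_i-\hat\theta_i)+\xi_i$. The first term has squared norm at most $Cs_i^2p/n$. The vector $\xi_i$ is an average of $n$ independent centered vectors whose unit marginals have sub-exponential norm at most $Cs_i$. Hence $\mathbb E\,\xi_i\xi_i^\top\preceq(Cs_i^2/n)I$, and (F1) gives
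$$\|\xi_i\|_\infty^2\le Cs_i^2\Lambda/n\quad\text{for all }i. \tag{6}$$
Together with (5), this proves part 2.

Apply (F3) to the independent matrices $\omega_i\xi_i\xi_i^\top$, each replaced by zero if its bound in (6) fails. Their norms are at most $C\bar\eta d\Lambda/n$, so
$$\Big\|\sum_i\omega_i\xi_i\xi_i^\top\Big\|\le\frac Cn\big(S+\bar\eta d\Lambda^2\big).$$
For part 3, the $\xi_i$ contribute at most $2r$ times this quantity through $P_{U'}$. By (6), they contribute at most $C(h+k)\Lambda S/n$ through $P_T+P_{F_i}$. The other term of $\Delta_i$ contributes at most $CpS/n$.

Each concentration bound is used with failure probability $e^{-C\Lambda}$, which covers the union bounds. ∎

### A.3 Inductive Step

For use in Appendix B, we assume only that the server's choice $\hat Q\in\mathcal Q$ satisfies
$$\langle\hat Q,M\rangle\ge\tfrac13\max_{Q\in\mathcal Q}\langle Q,M\rangle-\Gamma. \tag{7}$$
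Algorithm 1 has $\Gamma=0$.

Work on the event that Lemma 4 holds in every round, and that its least squares bound holds for the final fit. This event has probability at least $1-\delta_0$ and does not depend on any comparator. Fix a model (1), and put
$$e_i^\star=\mathcal E_i(\theta_i^\star),\quad\Phi^\star=\sum_i\psi(e_i^\star),\quad F_i^\star=\mathrm{supp}(b_i),\quad G_i(Q,F)=g_i^\top(Q+P_F)g_i .$$

**Step 1: the gap is visible in the gradients.** Let $Q^\star$ be given by Lemma 3, and take $a=\theta_i^\star-\bar\theta_i$. Then
$$e_i-e_i^\star=2\langle g_i,a\rangle-\|a\|_{\Sigma_i}^2\le9\kappa\,G_i(Q^\star,F_i^\star).$$
If $e_i\ge e_i^\star$, apply $u\le(1+u)(1-e^{-u})$ with $u=\log\frac{\eta+e_i}{\eta+e_i^\star}\le\Lambda$. This gives $\psi(e_i)-\psi(e_i^\star)\le2\Lambda\,\omega_i(e_i-e_i^\star)$, which also holds for $\eta=\infty$. Users with $e_i<e_i^\star$ contribute negatively to $\Phi-\Phi^\star$. Therefore
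$$\Phi-\Phi^\star\le C\Lambda\sum_i\omega_iG_i(Q^\star,F_i^\star). \tag{8}$$

**Step 2: the algorithm captures a constant fraction of it.** Define $\hat G_i$ like $G_i$, with $\hat g_i$ in place of $g_i$. Each of $G_i$ and $\hat G_i$ is at most twice the other plus $2\Delta_i^\top(Q+P_F)\Delta_i$. Lemma 4, inequality (7) and the choice of $\hat F_i$ give
$$\begin{aligned}
\sum_i\omega_iG_i(Q^\star,F_i^\star)&\le C\sum_i\hat\omega_i\hat G_i(Q^\star,F_i^\star)+2\Xi\\
&\le C\sum_i\hat\omega_i\hat G_i(\hat Q,\hat F_i)+C\Gamma+2\Xi\\
&\le C\sum_i\omega_iG_i(\hat Q,\hat F_i)+C(\Gamma+\Xi).
\end{aligned} \tag{9}$$

**Step 3: what is captured reduces the risk.** One of the projectors $P\in\{P_{\hat U},P_{\hat T},P_{\hat F_i}\}$ satisfies $\|Pg_i\|^2\ge G_i(\hat Q,\hat F_i)/3$. The point $\theta'=\bar\theta_i+Pg_i/\kappa$ has
$$\mathcal E_i(\theta')\le e_i-\|Pg_i\|^2/\kappa.$$

We check that Flatten nearly preserves $\theta'$. Write $\bar\theta_i=v+s$ with $v\in V$ and $s\in\mathbb R^{H\cup J_i}$. We have $v_H=0$ and $\|v_{J_i}\|^2\le kL\tau\|v\|^2\le\|v\|^2/2$. Since $v$ agrees with $\bar\theta_i$ outside $H\cup J_i$, it follows that $\|v\|^2\le2\|\bar\theta_i\|^2\le2\kappa$.

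Thus $\theta'$ is a vector of norm at most $C$ in $V+\hat U$, plus a vector supported on $H\cup\hat T\cup J_i\cup\hat F_i$. By Lemma 2, it is within $C\nu$ of the new space $W_i$. Since $\psi$ is concave and $\omega_i\le1$,
$$\psi(e_i^{\rm new})\le\psi(e_i)-\frac{\omega_i}{3\kappa}G_i(\hat Q,\hat F_i)+C\nu. \tag{10}$$

**Step 4: iteration.** Combining (5) and (8)–(10) gives
$$\Phi^{\rm new}-\Phi^\star\le\Big(1-\frac c\Lambda+\frac{Cp}n\Big)(\Phi-\Phi^\star)+CR,$$
where
$$R=\frac pn(t\sigma^2+\Phi^\star)+\frac{\bar\eta\,rd\Lambda^2}{n}+\Gamma .$$
We absorbed $\nu t$ using $\nu t\le\bar\eta/n$. The contraction factor lies in $[0,1-c/(2\Lambda)]$, and initially $\Phi\le t$. After $L=\lceil C\Lambda^2\rceil$ rounds, therefore, $\Phi-\Phi^\star\le C\Lambda R$.

By concavity and (5), the final fit adds at most $C(p/n)(t\sigma^2+\Phi)$. Hence
$$\sum_i\psi\big(\mathcal E_i(\hat\theta_i)\big)\le\Phi^\star+C\Lambda R .$$
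Substitute $p=O(rk\Lambda^9)$ and $1/n=O(\Lambda^2/m)$, divide by $t$, and take the infimum over comparators. This proves (2), with the extra term $C\Lambda\Gamma/t$ under (7). ∎

## Appendix B. Proof of Theorem 2

In each variant, the state remains independent of the honest users' unused batches. So it suffices to verify (7).

**(a)** Let $\rho=\varepsilon^2/(4(\log(1/\delta)+\varepsilon))$. Clip each message to squared norm at most $A_0$. Add to $M$ a matrix $Y$ of independent $\mathcal N(0,A_0^2L/\rho)$ entries, symmetrize, and maximize over $\mathcal Q$.

Given the earlier publications, replacing one user changes $M$ by at most $\sqrt2A_0$ in Frobenius norm. Each round is thus $(\rho/L)$-zCDP, and the protocol is $(\varepsilon,\delta)$-private.

On the event of Lemma 4, no message is clipped. Gaussian tail bounds give (7) with
$$\Gamma=2\max_{Q\in\mathcal Q}|\langle Q,Y\rangle|\le4r\|Y\|+2h\max_j|Y_{jj}|\le CA_0\sqrt{L/\rho}\,\big(r\sqrt{d+\Lambda}+h\sqrt\Lambda\big).$$

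**(b)** We use the filtering method (see Diakonikolas and Kane, 2023). Let $I$ be the set of honest users, and define
$$f_i(Q)=\mu_i^\top Q\mu_i,\qquad \chi_i(Q)=(f_i(Q)-C_1\bar\eta)_+.$$
For honest users, $f_i(Q)\le C_1\bar\eta+C\omega_i\Delta_i^\top Q\Delta_i$ when $C_1$ is large enough. Lemma 4 and (5) then give, for all $Q\in\mathcal Q$,
$$\sum_{i\in I}\chi_i(Q)\le B_0:=C\bar\eta\,(tp+rd\Lambda^2)/n .$$

In each round the server starts with weights $\pi_i=1$ and repeats two steps:

1. Choose $\hat Q$ to maximize $\sum_i\pi_if_i(Q)$. Stop if $\sum_i\pi_i\chi_i(\hat Q)\le2B_0$.
2. Otherwise multiply each $\pi_i$ by $1-\chi_i(\hat Q)/\max_{j:\pi_j>0}\chi_j(\hat Q)$.

Each update zeroes a weight, so there are at most $t$ updates. Each removes more weight from corrupted users than from honest ones. Hence $\sum_{i\in I}(1-\pi_i)\le\alpha t$. At termination, every $Q\in\mathcal Q$ satisfies
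$$\sum_{i\in I}f_i(Q)\le\sum_{i}\pi_if_i(\hat Q)+C_1\bar\eta\alpha t+B_0\le\sum_{i\in I}f_i(\hat Q)+2C_1\bar\eta\alpha t+3B_0 .$$
This is (7) for the honest users. Apply Appendix A to $I$, and use $\sigma^2+\mathrm{OPT}\le\sigma^2+\psi(1)\le C\Lambda\bar\eta$.

**(c)** Condition on the messages that all $t$ users would send. Let $M_0$ be the average of $\mu_i\mu_i^\top$ over the sampled users. Apply (F3) to $M_0$, and separately to each diagonal entry, using part 2 of Lemma 4. For every $Q\in\mathcal Q$,
$$|\langle Q,M_0-M/t\rangle|\le\tfrac12\langle Q,M/t\rangle+C\Lambda(rA_0+h\bar\eta)/t_0 .$$
A maximizer of $\langle Q,M_0\rangle$ therefore satisfies (7) with $\Gamma=Ct\Lambda(rA_0+h\bar\eta)/t_0$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 1

Put $u=1/(dmt)$, and round the entries of each feasible parameter matrix down to multiples of $u$. There are at most $d^{kt}$ choices of size-$k$ sets containing the supports. Fix one.

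The entries outside these sets are quadratic polynomials in $r(d+t)$ variables. Their roundings are determined by the signs of $O(dt/u)$ quadratics. By (F4), there are at most $(Cdt/u)^{r(d+t)}$ such roundings. The remaining entries have at most $(3/u)^{kt}$ roundings.

Keep one feasible matrix for each rounding. This gives an entrywise $u$-net $\mathcal C$ with $\log|\mathcal C|=\widetilde O(r(d+t)+kt)$. The estimator is least squares over $\mathcal C$.

Consider a candidate with column errors $v_i$, so that $\|v_i\|\le2$. Its excess loss on one sample of user $i$ has mean $\|v_i\|^2$ and sub-exponential norm at most $C(1+\sigma)\|v_i\|$. Put $E=\frac1t\sum_i\|v_i\|^2$. By Bernstein's inequality and a union bound, with probability $1-\delta_0$ every candidate has empirical excess loss within
$$\frac E2+\frac{C(1+\sigma^2)\log(2|\mathcal C|/\delta_0)}{mt}$$
of $E$. Some candidate has $E\le du^2$, and the claim follows. ∎

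### C.2 From Phase Noise to Gaussian Noise

**Lemma 5.** *For large $N$, there is a $\mathrm{poly}(N)$-time randomized map from a phase $z$ to a real number $\zeta$ with two properties.*

1. *If $z=x+\mathcal N(0,N^{-2})\bmod2\pi$, then $\zeta$ is within total variation $N^{-N}$ of $\mathcal N(N^{-2}\cos x,1)$, for every $x$.*
2. *If $z$ is uniform, its conditional density given $\zeta$ is at least $(1-O(1/N))/(2\pi)$.*

*Proof.* For $j\le N$, define
$$f_j(z)=2^{-j}\sum_{l=0}^j\binom jl e^{(j-2l)^2/(2N^2)}\cos((j-2l)z).$$
Then $|f_j|\le2$, and $\mathbb Ef_j(z)=\cos^jx$ in the setting of part 1.

Let $\phi$ be the standard normal density, and let $\mathrm{He}_j$ be the Hermite polynomials. They are orthogonal under $\phi$, with squared norms $j!$. Put
$$q(z,\zeta)=\sum_{j=1}^N\frac{N^{-2j}f_j(z)\,\mathrm{He}_j(\zeta)}{j!}.$$
The recurrence $\mathrm{He}_{j+1}=\zeta\mathrm{He}_j-j\mathrm{He}_{j-1}$ gives $|\mathrm{He}_j(\zeta)|\le(2N)^j$ for $|\zeta|\le N$ and $j\le N$. So $|q|\le5/N$ on this interval.

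Draw $\zeta$ by rejection sampling from the density proportional to $\phi(\zeta)(1+q(z,\zeta))\mathbf 1\{|\zeta|\le N\}$. Part 2 follows from Bayes' rule. Stopping after $N^2$ trials and returning the last proposal preserves part 2, and changes the law by at most $2^{-N^2}$.

For part 1, note that $\phi(1+q)$ integrates to one and that $\int\phi q^2\le1$. By Cauchy–Schwarz, truncation and normalization change it by $O(e^{-N^2/4})$ in $L^1$. Its average over $z$ is
$$\phi(\zeta)\sum_{j=0}^N\frac{(N^{-2}\cos x)^j\,\mathrm{He}_j(\zeta)}{j!}.$$
The full series is the density of $\mathcal N(N^{-2}\cos x,1)$. By orthogonality, the omitted terms have $L^1$ norm at most $(\sum_{j>N}N^{-4j}/j!)^{1/2}\le N^{-2N}$. ∎

### C.3 Proof of Theorem 3

**Parameters.** Put $c_1=c_0/(C_0+4)$, $d=\lfloor2^{c_1N}\rfloor$ and $\sigma=3N^2$. Choose constants $c_2>0$ and then $c_3>0$ small enough that
$$\big(e(1+1/c_2)\big)^{c_2}\le2^{c_1/3},\qquad(6ec_3/c_2)^{c_2}\le2^{-c_1},\qquad c:=\frac{c_3^2}{4c_1\ln2}\le\frac12 .$$
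Let $D=\lceil c_2N\rceil$, and let $P$ be the Taylor polynomial of $\cos(\gamma x)$ of degree $D-1$. For $|x|\le c_3\sqrt N$,
$$|P(x)-\cos(\gamma x)|\le\frac{(6c_3N)^D}{D!}\le(6ec_3/c_2)^{c_2N}\le\frac1d. \tag{11}$$

**The instance.** Take independent $a_1,\dots,a_d\sim\mathcal N(0,I_N)$, and let
$$U=\{(f(a_j))_{j\le d}: f\text{ is a polynomial of degree at most }D\}.$$
For large $N$,
$$\dim U\le\binom{N+D}D\le\big(e(1+1/c_2)\big)^{D}\le\sqrt d.$$

For a unit vector $w$, define $\vartheta(w)_j=d^{-1/2}\cos(\gamma\langle a_j,w\rangle)$ and
$$\theta(w)_j=\begin{cases}d^{-1/2}P(\langle a_j,w\rangle)&\text{if }|\langle a_j,w\rangle|\le c_3\sqrt N,\\ \vartheta(w)_j&\text{otherwise.}\end{cases}$$
By (11), $\|\theta(w)-\vartheta(w)\|\le1/d$.

The vector $\theta(w)$ agrees with an element of $U$ except at coordinates in the second case. Their number is binomial, with mean at most $2de^{-c_3^2N/2}\le2d^{1-2c}$. By a Chernoff bound, it exceeds $k$ with probability $e^{-\Omega(k)}$. Since $\mathbb E\cos^2(\gamma\langle a_j,w\rangle)=\frac12+o(1)$, Hoeffding's inequality gives $\|\theta(w)\|\le1$ except with probability $e^{-\Omega(d)}$.

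Thus, for independent uniform $w_1,\dots,w_t$, the vectors $\theta(w_i)$ form an instance of (3) with probability $1-o(1)$.

**The distinguisher.** Given $d$ challenge samples $(a_j,z_j)$, proceed as follows.

1. Construct $U$, and choose $i^*\in[t]$ uniformly.
2. For each $i\ne i^*$, draw $w_i$ and generate that user's data from $\theta(w_i)$.
3. Apply Lemma 5 to each $z_j$ to obtain $\zeta\in\mathbb R^d$. Draw a standard Gaussian matrix $X\in\mathbb R^{d\times d}$. Give user $i^*$ the covariates $X$ and the labels
$$y=\frac{N^2}{\sqrt d}X\zeta+\mathcal N\Big(0,\ \sigma^2I-\frac{N^4}{d}XX^\top\Big).$$
The covariance is positive semidefinite when $\|X\|\le3\sqrt d$, which has probability $1-o(1)$. Otherwise set $y=0$.
4. Run the learner. Let $\hat\theta$ be its output for user $i^*$, projected onto the unit ball.
5. Put $v=d^{-1/2}(\cos z_j)_{j\le d}$. Accept with probability $\|\hat\theta-v\|^2/4$.

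The running time is at most $d^{C_0+4}\le2^{c_0N}$.

**CLWE samples.** Condition on the $a_j$ and the secret $w$. By Lemma 5, $\zeta$ is within total variation $dN^{-N}=o(1)$ of $\mathcal N(N^{-2}\sqrt d\,\vartheta(w),I)$. For exactly this Gaussian, the law of $y$ given $X$ is $\mathcal N(X\vartheta(w),\sigma^2I)$. Replacing $\vartheta(w)$ by $\theta(w)$ changes that law by at most $\|X\|/(\sigma d)=o(1)$ in total variation.

Up to $o(1)$ in total variation, the learner therefore faces the random instance above, with $i^*$ an independent uniform user. Moreover, $\mathbb E\|v-\theta(w)\|=O(1/N)$ because cosine is 1-Lipschitz. Let $\mathcal R$ be the learner's worst-case expected average error. All the vectors being compared are bounded, so
$$\mathbb E\|\hat\theta-v\|^2\le\mathcal R+o(1).$$

**Null samples.** Now the $z_j$ are independent and uniform, and $\hat\theta$ depends on them only through $\zeta$. For uniform $z$ and any real $u$, we have $\mathbb E(u-\cos z)^2=u^2+\frac12$. Part 2 of Lemma 5, applied to each coordinate, gives
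$$\mathbb E\|\hat\theta-v\|^2\ge\tfrac12-O(1/N).$$

By Assumption 2, the two acceptance probabilities differ by $o(1)$. Hence $\mathcal R\ge\frac12-o(1)$. ∎

## Appendix D. Useful Lemmas

**(F1) Bernstein's inequality** (Vershynin, 2018). A product of sub-Gaussian variables is sub-exponential, with norm at most the product of their norms. A sum of independent centered variables with sub-exponential norms $K_j$ has absolute value at most $C\big(\sqrt{u\sum_jK_j^2}+u\max_jK_j\big)$, with probability at least $1-2e^{-u}$.

**(F2) Second moment estimation** (Vershynin, 2018). Under Assumption 1, fix a subspace of dimension at most $p$, and let $n\ge C(p+u)$. With probability at least $1-2e^{-u}$, the empirical second moment matrix of $n$ covariates is at least $\Sigma_i/2$ on that subspace.

**(F3) Matrix concentration.** Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$, and let $E=\sum_j\mathbb EX_j$. With probability at least $1-2de^{-u}$,
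$$\tfrac12E-CRu\,I\preceq\sum_jX_j\preceq\tfrac32E+CRu\,I .$$
This is the matrix Bernstein inequality (Tropp, 2012), applied after conjugation by $(E+CRuI)^{-1/2}$.

**(F4) Sign patterns** (Warren, 1968). Any $M$ real polynomials of degree at most two in $P$ variables have at most $(CM)^P$ joint sign patterns. Zero signs are covered by applying the bound to the polynomials shifted slightly up and down.
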